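\documentclass[a4paper,twoside]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{table}{section}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uad}{U_{\rm ad}}
\newcommand{\uadh}{U_{h,\rm ad}}
\newcommand{\proj}{\operatorname{Proj}}
\newcommand{\osc}{\operatorname{osc}_h}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sO}{\sigma_\Omega}
\newcommand{\sG}{\sigma_\Gamma}
\newcommand{\eps}{\varepsilon}

\title{Sharp orders of convergence for Neumann boundary control problems with rough coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

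\begin{document}
\maketitle

\begin{abstract}
The article treats a linear-quadratic Neumann control problem on a polygon, with a possibly non-coercive state equation. Controls are discretized by piecewise constant functions and states by piecewise linear functions on graded meshes. For Lipschitz diffusion coefficients, Apel, Mateos and R\"osch proved that the control converges with $3/2$ times the order of the energy error, capped at one. We determine how far this estimate can be improved. The symmetric diffusion matrix is only required to belong to $H^\alpha$, $0<\alpha<1$, and to lie within a factor $K$ of a continuous positive definite matrix. Error estimates in the domain, on the boundary and for the control are proved, with explicit orders in terms of $\alpha$, $K$, the corner exponents $\lambda_j$ and the grading parameters $\mu_j$. For data in unweighted spaces, an oscillating coefficient shows that no higher orders hold in general; the limiting orders themselves are not decided. For such data and continuous coefficients, the control converges with order one if $\alpha>2/3$ and $\mu_j<\lambda_j+\frac32-\frac1\alpha$ for all $j$, and this can fail when one of these inequalities is reversed. In this class the factor $3/2$ is optimal.
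\end{abstract}

\section{Introduction}\label{S1}

Let $\Omega\subset\R^2$ be a bounded Lipschitz polygon with boundary $\Gamma$ and vertices $S_1,\dots,S_m$. The subject of this paper is the control problem
\[
\mbox{(P)}\quad \min_{u\in\uad} J(u):=\frac12\int_\Omega (y_u-y_d)^2\dx+\frac\nu2\int_\Gamma u^2\dx+\int_\Gamma y_u g_\varphi\dx ,
\]
where $\nu>0$, $\uad=\{u\in L^2(\Gamma): u_a\le u\le u_b\}$ with $-\infty\le u_a<u_b\le+\infty$, and the state $y_u$ solves
\begin{equation}\label{E1.1}
\left\{\begin{array}{rcll}
-\nabla\cdot(A\nabla y)+b\cdot\nabla y+a_0y&=&0&\text{in }\Omega,\\
A\nabla y\cdot n&=&u&\text{on }\Gamma.
\end{array}\right.
\end{equation}
The hypotheses on the data are listed in Section~\ref{S2}. They imply neither coercivity of the equation nor continuity of the matrix $A$.

We approximate the optimal control $\bar u$ by a piecewise constant function $\bar u_h$, using linear finite elements for the state on meshes graded towards $S_j$ with parameter $\mu_j\in(0,1]$. Let $\lambda_j$ be the singular exponent at $S_j$. For Lipschitz $A$, Apel, Mateos and R\"osch 2024 \cite[Theorem 5.7]{AMR} proved that
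\begin{equation}\label{E1.2}
\|\bar u-\bar u_h\|_{L^2(\Gamma)}\le Ch^{s^*}
\end{equation}
whenever $s^*\le1$ and $s^*<\frac32\lambda_j/\mu_j$ for all $j$. Order one is thus reached for $\mu_j<\frac32\lambda_j$, a weaker condition than the classical $\mu_j<\lambda_j$. Our objective is to find out whether the factor $3/2$ is optimal, how much smoothness of $A$ is needed, and which grading is necessary. The answers to these three questions depend on each other.

Error estimates for Neumann control were obtained by Casas, Mateos and Tr\"oltzsch 2005 \cite{CMT} on convex domains, and by Apel, Pfefferer and R\"osch 2012 and 2015 \cite{APR12,APR15} on graded meshes. For the operator $-\Delta+1$ it is known that a reentrant corner permits the order $\lambda_j+\frac12-\eps$ in $L^2(\Gamma)$ on quasi-uniform meshes, which is enough for order one in \eqref{E1.2}; see Mateos and R\"osch 2011 \cite{MR} and the theses of Pfefferer 2014 \cite{Pf} and Winkler 2015 \cite{Wi}. Concerning rough coefficients, Babu\v{s}ka and Osborn 2000 \cite{BO} showed that finite elements may converge arbitrarily slowly if $A$ is only bounded. Upper bounds for the boundary value problem were given by Teckentrup, Scheichl, Giles and Ullmann 2013 \cite{TSGU} for H\"older coefficients, and by Bonito, DeVore and Nochetto 2013 \cite{BDN} for adaptive methods with discontinuous ones. The regularity result closest to ours is due to Clop, Faraco and Ruiz 2010 \cite[Theorem 1.2]{CFR}: $K$-quasiconformal maps of the plane with compactly supported Beltrami coefficients in $H^\alpha$ belong locally to $H^{1+s}$ for $s<\alpha/K$; see also Prats \cite{Pr}. We know of no earlier matching upper and lower bounds in $L^2(\Gamma)$ for such coefficients, either for the equation or for the control.

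In Section~\ref{S2} we introduce the class of coefficients: $A\in H^\alpha(\Omega)$ with $0<\alpha<1$, and $K^{-1}\hat A\le A\le K\hat A$ for a continuous matrix $\hat A$ with corner exponents $\lambda_j$. An additional index $j=0$, with $\lambda_0=\mu_0=1$, stands for the straight parts of the boundary. We will see that, for data in unweighted spaces, the decisive number is
\begin{equation}\label{E1.3}
\sG=\min_{0\le j\le m}\ \frac{\lambda_j/K+\min\{\lambda_j/K,\,1/2\}}{\mu_j+1/\alpha-1}.
\end{equation}

Section~\ref{S3} contains weighted fractional regularity results. Away from the vertices we adapt the idea of \cite{CFR}, which is to pair the smoothness of $A$ with the sharp gradient integrability of Astala, Iwaniec and Saksman 2001 \cite{AIS}. At the vertices we use the method of Piccinini and Spagnolo 1972 \cite{PS}.

In Section~\ref{S4} we estimate the finite element errors. On graded meshes, the product of the global energy errors of the primal and dual problems does not always give \eqref{E1.3}, because the two errors may concentrate at different places. We overcome this by showing that the sharp energy decay at a vertex also holds for discrete solutions. In Section~\ref{S5} we deduce \eqref{E1.2} for all $s^*\le1$ with $s^*<\sG$ (Theorem~\ref{T5.2}).

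The main result is the converse, Theorem~\ref{T6.1} in Section~\ref{S6}. For every polygon and all $\alpha$, $K$, $\vec\mu$, we construct an unconstrained coercive problem with $\lambda_j=\pi/\omega_j$ for which no order above $\min\{1,\sG\}$ holds for all $y_d\in L^2(\Omega)$, on any mesh family with that grading. For continuous coefficients and unweighted data the answers are therefore as follows. On a convex polygon the energy error has order $\alpha$ and the control has order $\min\{1,\frac32\alpha\}$ in the worst case, up to an arbitrarily small loss. Hence the factor $3/2$ cannot be increased, and for $\alpha<2/3$ no corner grading guarantees order one. For $\alpha>2/3$ on a general polygon, the condition
\[
\mu_j<\lambda_j+\frac32-\frac1\alpha,\qquad j=1,\dots,m,
\]
is sufficient for order one, and with $\le$ in place of $<$ it is necessary. Lipschitz coefficients need no grading at all, while the classical restriction returns as $\alpha\downarrow2/3$.

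\section{Assumptions and well-posedness of the state and adjoint state equations}\label{S2}

\begin{assumption}\label{A2.1}
The matrix $A$ is symmetric and its entries belong to $H^\alpha(\Omega)$ for some $\alpha\in(0,1)$. There are $K\ge1$ and a continuous, symmetric, positive definite matrix function $\hat A$ on $\bar\Omega$ such that $K^{-1}\hat A\le A\le K\hat A$ a.e.\ in $\Omega$.
\end{assumption}

The case $K=1$ is that of continuous $A$. For any bounded and uniformly elliptic $A$ one may take for $\hat A$ a multiple of the identity $I$.

Let $\Gamma_j$ be the sides of $\Omega$ and $\omega_j\in(0,2\pi)$ its interior angles. The map $x\mapsto\hat A(S_j)^{-1/2}(x-S_j)$ transforms the corner at $S_j$ into a sector, whose opening we write as $\pi/\lambda_j$. Thus $\lambda_j>1/2$, and $\lambda_j=\pi/\omega_j$ if $\hat A(S_j)=I$. We put
\[
r_j(x)=|\hat A(S_j)^{-1/2}(x-S_j)|,\qquad \Omega^j_R=\{x\in\Omega: r_j(x)<R\},
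\]
and fix $R_0\le1$ such that the sets $\Omega^j_{2R_0}$ are disjoint and are sectors in the new coordinates. We abbreviate $\|\cdot\|_D=\|\cdot\|_{L^2(D)}$, and $X\sim Y$ means $cY\le X\le CY$.

The space $L^2_{\vec\beta}(\Omega)$ has the norm $\|v\prod_j r_j^{\beta_j}\|_\Omega$. The space $W^{1,2}_{\vec\beta}(\Omega)$ consists of the functions with $v,|\nabla v|\in L^2_{\vec\beta}(\Omega)$, and $W^{1/2,2}_{\vec\beta}(\Gamma_j)$ is its trace space on $\Gamma_j$. We set
\[
\|(f,g)\|_{\vec\beta}=\|f\|_{L^2_{\vec\beta}(\Omega)}+\sum_{j=1}^m\|g\|_{W^{1/2,2}_{\vec\beta}(\Gamma_j)} .
\]
The remaining data are as in \cite[Theorem 3.5(c) and Assumption 5.2]{AMR}.

\begin{assumption}\label{A2.2}
We have $b\in L^{\hat p}(\Omega)^2$ with $2<\hat p<\infty$, $a_0\ge0$, $a_0\not\equiv0$ and $y_d\in L^2(\Omega)$. For some $\vec\beta\in[0,1/2)^m$,
\[
a_0,\ \nabla\cdot b\in L^2_{\vec\beta}(\Omega),\qquad b\cdot n,\ g_\varphi\in\prod_{j=1}^mW^{1/2,2}_{\vec\beta}(\Gamma_j).
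\]
\end{assumption}

Both assumptions are in force from now on. By \emph{unweighted data} we mean the case $\vec\beta=\vec0$. With $\lambda_0=1$ and $\beta_0=0$ we define
\[
\Lambda_j=\min\{\lambda_j/K,\,1-\beta_j\},\qquad \Lambda_j'=\min\{\Lambda_j,\,1/2\},\qquad j=0,\dots,m.
\]

We recall some standard inequalities. Since $\beta_j<1/2$, we have $L^2_{\vec\beta}(\Omega)\hookrightarrow L^q(\Omega)$ for some $q>4/3$, and so
\begin{equation}\label{E2.1}
\|a_0v\|_{L^{4/3}(\Omega)}\le C\|v\|_{H^1(\Omega)} .
\end{equation}
If $\beta_j>0$, Hardy's inequality and the trace inequality on dyadic annuli give
\begin{equation}\label{E2.2}
\|r_j^{\beta_j-1}v\|_{\Omega^j_{R_0}}+\|r_j^{\beta_j-1/2}v\|_{\Gamma\cap\bar\Omega^j_{R_0}}\le C\|v\|_{W^{1,2}_{\vec\beta}(\Omega)} .
\end{equation}
If $v\in H^1(\Omega)$ vanishes outside $\Omega^j_R$, $R\le R_0$, and $1\le q<\infty$, then by scaling
\begin{equation}\label{E2.3}
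R^{-2/q}\|v\|_{L^q(\Omega)}+R^{\beta_j-1}\|r_j^{-\beta_j}v\|_\Omega+R^{-1/2}\|v\|_\Gamma\le C\|\nabla v\|_\Omega .
\end{equation}

Let $a(y,z)=\int_\Omega\big(A\nabla y\cdot\nabla z+(b\cdot\nabla y)z+a_0yz\big)\dx$. The state and adjoint state equations with data $(f,g)$ are
\begin{align}
a(y,z)&=\int_\Omega fz\dx+\int_\Gamma gz\dx\quad\forall z\in H^1(\Omega),\label{E2.4}\\
a(z,\varphi)&=\int_\Omega fz\dx+\int_\Gamma gz\dx\quad\forall z\in H^1(\Omega),\label{E2.5}
\end{align}
and $y_u$ solves \eqref{E2.4} with data $(0,u)$. The following facts are proved in \cite[Lemmas 2.3, 2.5, 2.6 and Corollary 2.7]{AMR}, where $A$ is only assumed symmetric, bounded and uniformly elliptic.

\begin{lemma}\label{L2.3}
The form $a$ is bounded on $H^1(\Omega)$ and satisfies G\r{a}rding's inequality. Equations \eqref{E2.4} and \eqref{E2.5} define isomorphisms between $H^1(\Omega)$ and its dual. For $z,\varphi\in H^1(\Omega)$,
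\[
\int_\Omega(b\cdot\nabla z)\varphi\dx=-\int_\Omega z\,(b\cdot\nabla\varphi+\varphi\nabla\cdot b)\dx+\int_\Gamma z\varphi\,b\cdot n\dx .
\]
\end{lemma}

\section{Regularity of the state and the adjoint state}\label{S3}

In the first two lemmas $H$ is $\R^2$ or the half-plane $\{x_2>0\}$, $A_*$ is a constant symmetric positive definite matrix, $K_1>1$, and $A$ is any symmetric measurable matrix with
\begin{equation}\label{E3.1}
K_1^{-1}A_*\le A\le K_1A_* .
\end{equation}
Constants depend on these matrices only through $K_1$ and bounds for the eigenvalues of $A_*$.

We use the following theorem of Astala, Iwaniec and Saksman \cite[Theorem 3]{AIS}; see also \cite[Chapter 14]{AIM}. Let $\mathbf B$ be the Beurling transform, $\mathfrak m$ a measurable function with $|\mathfrak m|\le k<1$, and $1+k<q<1+1/k$. Then $I-\mathfrak m\mathbf B$ is invertible on $L^q(\mathbb C)$, and the norm of the inverse is bounded in terms of $k$ and $q$. The inverses for different $q$ in this interval are consistent.

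\begin{lemma}\label{L3.1}
Suppose that \eqref{E3.1} holds in $H$. Let $0\le\gamma<1/K_1$, $q=2/(1-\gamma)$ and $G\in(L^2\cap L^q)(H)^2$. If $w\in H^1(H)$ satisfies $\int_H(A\nabla w-G)\cdot\nabla v\dx=0$ for all $v\in H^1(H)$, then $\|\nabla w\|_{L^q(H)}\le C\|G\|_{L^q(H)}$.
\end{lemma}

\begin{proof}
After a linear change of variables and an even reflection, $A_*=I$ and $H=\R^2$. Write the solenoidal field $V=A\nabla w-G$ as $(\partial_2\tilde w,-\partial_1\tilde w)$ and put $F=w+i\tilde w$. Then $2|\bar\partial F|=|\nabla w-V|$ and $2|\partial F|=|\nabla w+V|$. With $k=(K_1-1)/(K_1+1)$ we have $|\xi-A\xi|\le k|\xi+A\xi|$ for $\xi\in\R^2$, so $|\bar\partial F|\le k|\partial F|+|G|$. Since $\partial F=\mathbf B\bar\partial F$, there is $\mathfrak m$ with $|\mathfrak m|\le k$ and $|(I-\mathfrak m\mathbf B)\bar\partial F|\le|G|$. The quoted theorem applies because $2\le q<2/(1-1/K_1)=1+1/k$.
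\end{proof}

The next lemma is a version of \cite[Theorem 1.2]{CFR} for Neumann problems with lower order terms. Let $B_t$ be the disc of radius $t$ about the origin, $D_t=H\cap B_t$ and $I_t=\partial H\cap B_t$.

\begin{lemma}\label{L3.2}
Suppose that \eqref{E3.1} holds in $D_2$, that $|A|_{H^\alpha(D_2)}\le M$ with $M\ge1$, and that $0<\gamma_0<\gamma<1/K_1$. Let $w\in H^1(D_2)$ satisfy
\[
\int_{D_2}A\nabla w\cdot\nabla v\dx=\int_{D_2}fv\dx+\int_{I_2}gv\dx
\]
for all $v\in H^1(H)$ with compact support in $B_2$, where $|f|\le\mathfrak b|\nabla w|+f_0$ and $\|\mathfrak b\|_{L^{\hat p}(D_2)}\le C_0$. Then, with $C$ independent of $M$,
\[
\|\nabla w\|_{H^{\alpha\gamma_0}(D_1)}\le CM^{\gamma_0}N,\qquad N:=\|\nabla w\|_{D_2}+\|f_0\|_{D_2}+\|g\|_{H^{(\gamma-1/2)_+}(I_2)} .
\]
\end{lemma}

\begin{proof}
We may assume that $w$ has mean value zero. Replace $A$ by $A_*+\eta_1(A-A_*)$, where $\eta_1\in C_c^\infty(B_2)$, $0\le\eta_1\le1$ and $\eta_1=1$ on $B_{7/4}$. If $H\ne\R^2$, extend the entries evenly. Then \eqref{E3.1} holds in $\R^2$ and $\|A-A_*\|_{H^\alpha(\R^2)}\le CM$. For $\eta\in C_c^\infty(B_{7/4})$ put $W=\eta w$ and $\tilde f=\eta f-A\nabla w\cdot\nabla\eta$. For all $v\in H^1(H)$,
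\begin{equation}\label{E3.2}
\int_HA(\nabla W-w\nabla\eta)\cdot\nabla v\dx=\int_H\tilde fv\dx+\int_{\partial H}\eta gv\dx=:L(v).
\end{equation}
In particular $L$ vanishes on functions that are constant in $D_2$.

\emph{Step 1: higher integrability.} Suppose that $\|\nabla w\|_{L^{2/(1-\tau)}(D_t)}\le CN$ for some $\tau\in[0,\gamma]$ and $t\le7/4$. This is true for $\tau=0$. Let $\tau'=\min\{\gamma,\tau+1-2/\hat p\}$ and $\eta\in C_c^\infty(B_t)$. By H\"older's inequality and Sobolev's embedding,
\begin{equation}\label{E3.3}
\|\tilde f\|_{L^{2/(2-\tau')}(H)}+\|g\|_{L^{1/(1-\tau')}(I_2)}\le CN .
\end{equation}
Functions in $W^{1,2/(1+\tau')}(D_2)$ belong to $L^{2/\tau'}(D_2)$ and have traces in $L^{1/\tau'}(I_2)$. Hence $|L(v)|\le CN\|\nabla v\|_{L^{2/(1+\tau')}(D_2)}$. By the Hahn--Banach theorem, $L(v)=\int_{D_2}G\cdot\nabla v\dx$ with $\|G\|_{L^{2/(1-\tau')}}\le CN$. The field $wA\nabla\eta$ obeys the same bound, and by Lemma~\ref{L3.1} so does $\nabla W$. Finitely many repetitions, with decreasing radii, yield
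\[
\|\nabla w\|_{L^{2/(1-\gamma)}(D_{3/2})}\le CN .
\]

\emph{Step 2: smoothing of the data.} Fix $\eta\in C_c^\infty(B_{3/2})$ with $\eta=1$ on $B_1$, and let $0<\delta\le1$. Let $A_\delta$ be a standard mollification of $A$ at scale $\delta$; it satisfies \eqref{E3.1}. The function $m_\delta=|A-A_\delta|+\delta|\nabla A_\delta|$ is bounded by $C$ in $L^\infty$ and by $CM\delta^\alpha$ in $L^2$. Therefore
\begin{equation}\label{E3.4}
\|m_\delta\,\eta\nabla w\|_H\le\|m_\delta\|_{L^{2/\gamma}}\|\eta\nabla w\|_{L^{2/(1-\gamma)}}\le C(M\delta^\alpha)^\gamma N .
\end{equation}
By \eqref{E3.3} with $\tau'=\gamma$, the function $\tilde f$, extended evenly if $H\ne\R^2$, is bounded by $CN$ in $H^{\gamma-1}(\R^2)$. Likewise $\eta g$ is bounded by $CN$ in $H^{\gamma-1/2}(\R)$. Removing the frequencies above $1/\delta$ produces $f_\delta$ and $g_\delta$ with
\[
\|\tilde f-f_\delta\|_{H^1(H)'}+\delta\|f_\delta\|_H+\|\eta g-g_\delta\|_{H^{-1/2}(\partial H)}+\delta\|g_\delta\|_{H^{1/2}(\partial H)}\le C\delta^\gamma N .
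\]

\emph{Step 3: interpolation.} Define $W_\delta\in H^1(H)$ by
\[
\int_H\big(A_\delta(\nabla W_\delta-w\nabla\eta)\cdot\nabla v+(W_\delta-W)v\big)\dx=\int_Hf_\delta v\dx+\int_{\partial H}g_\delta v\dx
\]
for all $v\in H^1(H)$. Subtract \eqref{E3.2}, note that $\nabla W-w\nabla\eta=\eta\nabla w$, and test with $W_\delta-W$. By Step 2, $\|W-W_\delta\|_{H^1(H)}\le C(M\delta^\alpha)^\gamma N$. Difference quotients in $x_1$, and then the equation for $\partial_2^2W_\delta$, give
\[
\|W_\delta\|_{H^2(H)}\le C\Big(\big\||\nabla A_\delta|\,|\nabla W_\delta-w\nabla\eta|\big\|_H+N+\|f_\delta\|_H+\|g_\delta\|_{H^{1/2}(\partial H)}\Big).
\]
We insert $\nabla W_\delta-w\nabla\eta=\eta\nabla w+\nabla(W_\delta-W)$ and use \eqref{E3.4} and $m_\delta\le C$. The result is
\[
\|W-W_\delta\|_{H^1(H)}+\delta\|W_\delta\|_{H^2(H)}\le C(M\delta^\alpha)^\gamma N .
\]
Since also $\|W\|_{H^1(H)}\le CN$, real interpolation between $H^1(H)$ and $H^2(H)$ shows that
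\[
\|W\|^2_{H^{1+\alpha\gamma_0}(H)}\le CN^2\int_0^\infty\delta^{-2\alpha\gamma_0}\min\{1,M\delta^\alpha\}^{2\gamma}\,\frac{\mathrm d\delta}\delta=CN^2M^{2\gamma_0}.\qedhere
\]
\end{proof}

We turn to the vertices, where we follow the idea of \cite{PS}. We use a cut-off function instead of integrals over arcs, so that the proof carries over to finite element functions.

\begin{lemma}\label{L3.3}
Let $1\le j\le m$ and $0\le\gamma<\lambda_j/K$. Suppose that $w\in H^1(\Omega)$ and $N\ge0$ satisfy
\begin{equation}\label{E3.5}
\Big|\int_\Omega A\nabla w\cdot\nabla v\dx\Big|\le\int_\Omega|b|\,|\nabla w|\,|v|\dx+NR^\gamma\|\nabla v\|_\Omega
\end{equation}
for all $R\le R_0$ and all $v\in H^1(\Omega)$ that vanish outside $\Omega^j_R$. Then, for $R\le R_0$,
\begin{equation}\label{E3.6}
\|\nabla w\|_{\Omega^j_R}\le CR^\gamma\big(N+\|\nabla w\|_\Omega\big).
\end{equation}
\end{lemma}

\begin{proof}
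We work in the coordinates in which $\hat A(S_j)=I$, with polar frame $e_r,e_\theta$. Choose $K_1>K$ with $\gamma<\lambda_j/K_1$, and $R_1\le R_0$ such that $K_1^{-1}I\le A\le K_1I$ in $\Omega^j_{R_1}$. There the vectors $A^{-1/2}e_\theta$ and $A^{1/2}e_r$ are orthogonal and have length at most $K_1^{1/2}$. Taking their scalar products with $A^{1/2}\xi$, we find
\begin{equation}\label{E3.7}
(\xi\cdot e_\theta)^2+(A\xi\cdot e_r)^2\le K_1\,A\xi\cdot\xi\qquad\forall\xi\in\R^2 .
\end{equation}

Put $E(R)=\int_{\Omega^j_R}A\nabla w\cdot\nabla w\dx$. For small $\eps>0$ let $R'=(1+\eps)R\le R_1$ and $Z=\Omega^j_{R'}\setminus\Omega^j_R$, and let $w_Z$ be the mean value of $w$ on $Z$. We apply Wirtinger's inequality on the arcs, whose length is $\pi r/\lambda_j$, and the one-dimensional Poincar\'e inequality to the angular mean of $w$. This gives
\begin{equation}\label{E3.8}
\|w-w_Z\|_Z\le\frac{R'}{\lambda_j}\|\nabla w\cdot e_\theta\|_Z+C\eps R\|\nabla w\|_Z .
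\end{equation}
Take a smooth function $\eta(r)$ with values in $[0,1]$ such that $\eta=1$ for $r\le R+\eps^2R$, $\eta=0$ for $r\ge R'-\eps^2R$, $|\eta'|\le(1+C\eps)/(\eps R)$ and $|\eta''|\le C_\eps R^{-2}$. The function $v=\eta(w-w_Z)$ satisfies $\|\nabla v\|_\Omega^2\le C_\eps E(R')$. From \eqref{E3.8} and \eqref{E3.7},
\begin{align}
E(R)&\le\int_\Omega A\nabla w\cdot\nabla v\dx-\int_Z\eta'\,(w-w_Z)\,A\nabla w\cdot e_r\dx\notag\\
&\le\int_\Omega A\nabla w\cdot\nabla v\dx+P\,\big(E(R')-E(R)\big),\qquad P=\frac{K_1}{2\lambda_j\eps}+C,\label{E3.9}
\end{align}
with $C$ independent of $\eps$. By \eqref{E3.5}, \eqref{E2.3} and Young's inequality,
\begin{equation}\label{E3.10}
\int_\Omega A\nabla w\cdot\nabla v\dx\le\Big(C_\eps R_1^{1-2/\hat p}+\frac\eps2\Big)E(R')+C_\eps N^2R^{2\gamma}.
\end{equation}
Reducing $R_1$ in dependence on $\eps$, we make the bracket at most $\eps$. Then
\[
E(R)\le\vartheta E(R')+C_\eps N^2R^{2\gamma},\qquad\vartheta=\frac{P+\eps}{P+1}=1-\frac{2\lambda_j}{K_1}\eps+O(\eps^2).
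\]
Fix $\eps$ such that $\vartheta(1+\eps)^{2\gamma}<1$. Iteration bounds $R^{-2\gamma}E(R)$ by $C(N^2+\|\nabla w\|_\Omega^2)$. For $R\ge R_1/(1+\eps)$ this bound is trivial.
\end{proof}

Given $\rho_0>0$, we fix a family $\mathcal B$ of discs $B=B(x,\rho)$, with $x\in\bar\Omega$ and $\rho\le\rho_0$, that has the following properties. The distance from $x$ to the nearest vertex lies between $4\rho$ and $C\rho$. The set $\Omega\cap B(x,2\rho)$ is a disc, or a half-disc with its diameter on $\Gamma$. The discs $B(x,\rho/2)$ cover $\bar\Omega$ except for the vertices. The number of discs with $R\le\rho\le2R$ is bounded independently of $R$. Such a family exists by compactness and by the dilation invariance of sectors.

\begin{theorem}\label{T3.4}
Let $w$ and $\gamma_0,\dots,\gamma_m>0$ be as in one of the following cases.

\noindent\textup{(a)} $w$ solves \eqref{E2.4} or \eqref{E2.5} with $\|(f,g)\|_{\vec\beta}\le1$, and $\gamma_j<\Lambda_j$ for all $j$.

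\noindent\textup{(b)} $w=y_u$ with $\|u\|_\Gamma\le1$, and $\gamma_j<\Lambda'_j$ for all $j$.

\noindent Then there are $\rho_0$ and $C$, independent of $w$, such that
\begin{align}
\|\nabla w\|_{\Omega^j_R}&\le CR^{\gamma_j}&&\text{for } R>0,\ 1\le j\le m,\label{E3.11}\\
|\nabla w|_{H^{\alpha\gamma_0}(\Omega\cap B)}&\le C\rho^{\gamma_j-\gamma_0}&&\text{for } B\in\mathcal B\text{ with nearest vertex }S_j.\label{E3.12}
\end{align}
\end{theorem}

\begin{proof}
Since the conditions on $\gamma_j$ are strict, we may increase the $\beta_j$ slightly and assume that they are positive. By Lemma~\ref{L2.3}, $\|w\|_{H^1(\Omega)}\le C$ and
\[
\int_\Omega A\nabla w\cdot\nabla v\dx=\int_\Omega Fv\dx+\int_\Gamma\tilde gv\dx\quad\forall v\in H^1(\Omega).
\]
For the state equation $F=f-b\cdot\nabla w-a_0w$ and $\tilde g=g$, with $(f,g)=(0,u)$ in case (b). For the adjoint equation $F=f+b\cdot\nabla w+(\nabla\cdot b-a_0)w$ and $\tilde g=g-w\,b\cdot n$. These data are bounded in $L^q(\Omega)\times L^q(\Gamma)$ for some $q>1$. Stampacchia's truncation method gives $\|w\|_{L^\infty(\Omega)}\le C$; see \cite[Section 4.2]{Tr}.

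Consequently $|F|\le|b||\nabla w|+f_0$ with $f_0$ bounded in $L^2_{\vec\beta}(\Omega)$. The norm $\|\tilde g\|_{\Gamma\cap\bar\Omega^j_R}$ is at most $CR^{1/2-\beta_j}$ in case (a), by \eqref{E2.2}, and at most $1$ in case (b). Now \eqref{E2.3} shows that \eqref{E3.5} holds with $\gamma=\gamma_j$ and $N\le C$. This proves \eqref{E3.11}.

Choose $\gamma>\gamma_0$ with $\gamma<\Lambda_0$ in case (a) and $\gamma<\Lambda'_0$ in case (b). Then choose $K_1>K$ with $\gamma<1/K_1$. As $\hat A$ is uniformly continuous, \eqref{E3.1} holds in $\Omega\cap B(x,2\rho)$ with $A_*=\hat A(x)$ if $\rho_0$ is small. We map this set onto $D_2$ by a similarity and apply Lemma~\ref{L3.2}. After scaling, $M=C\rho^{\alpha-1}$, the drift has norm at most $\rho^{1-2/\hat p}\|b\|_{L^{\hat p}}$, and $f_0$ has $L^2$ norm at most $C\rho^{1-\beta_j}$.

The scaled boundary datum is $\rho\tilde g$, read in the new variables. In case (b) its norm in $L^2(I_2)$ is at most $\rho^{1/2}$, and $\gamma<1/2$. In case (a), \eqref{E2.2} shows that $\rho g$ and $\rho\,b\cdot n$ are traces of functions with $H^1(D_2)$ norm at most $C\rho^{1-\beta_j}$, while $w$ is bounded in $H^1(D_2)$. A product of two $H^1(D_2)$ functions belongs to $W^{1,q}(D_2)$ for all $q<2$, so its trace belongs to $H^t(I_2)$ for all $t<1/2$. Hence $\rho\tilde g$ has norm at most $C\rho^{1-\beta_j}$ in $H^{(\gamma-1/2)_+}(I_2)$.

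Together with \eqref{E3.11}, this gives $N\le C\rho^{\gamma_j}$ in both cases. Scaling back,
\[
\rho^{\alpha\gamma_0}|\nabla w|_{H^{\alpha\gamma_0}(\Omega\cap B)}\le C\rho^{(\alpha-1)\gamma_0+\gamma_j}.\qedhere
\]
\end{proof}

\section{Discretization}\label{S4}

Let $\{\mathcal T_h\}$ be a shape-regular family of conforming triangulations, graded with parameters $\mu_j\in(0,1]$ as in \cite{ASW,AMR}. This means that
\[
h_T\sim h\,\big(\operatorname{dist}(T,S_j)+h^{1/\mu_j}\big)^{1-\mu_j},
\]
where $h_T$ is the diameter of $T$ and $S_j$ is the nearest vertex. With $\mu_0=1$ we define, for $0\le j\le m$,
\begin{equation}\label{E4.1}
\kappa_j=\mu_j+\frac1\alpha-1,\quad d_j=h^{1/\kappa_j},\quad
\sO=\min_{0\le j\le m}\frac{\Lambda_j}{\kappa_j},\quad
\sG=\min_{0\le j\le m}\frac{\Lambda_j+\Lambda'_j}{\kappa_j}.
\end{equation}
Notice that $\kappa_j\le\kappa_0=1/\alpha$ and $\frac32\sO\le\sG\le2\sO$. If $\vec\beta=\vec0$, an index with $\lambda_j\ge1$ gives no smaller quotient than $j=0$, so that $\sG$ agrees with \eqref{E1.3}. For $d_j\le R\le R_0$, the triangles that meet $\Omega^j_{2R}$ satisfy
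\begin{equation}\label{E4.2}
h_T\le ChR^{1-\mu_j}\le Cd_j^{1/\alpha-1}R ,
\end{equation}
and the factor $d_j^{1/\alpha-1}$ tends to zero with $h$.

Let $Y_h$ be the space of continuous piecewise linear functions. All statements below are meant for sufficiently small $h$. By Lemma~\ref{L2.3} and the compactness argument of Schatz and Wang \cite{SW}, which needs no smoothness of $A$, the Galerkin approximations of \eqref{E2.4} and \eqref{E2.5} in $Y_h$ exist, are unique, and are quasi-optimal in $H^1(\Omega)$.

Let $T^*$ be the union of the triangles that touch $T$. The Scott--Zhang operator $\Pi_h$ of \cite{SZ} is locally stable and preserves affine functions. Hence, for $2\le q<\infty$,
\begin{equation}\label{E4.3}
\|\nabla(w-\Pi_hw)\|_T+h_T^{-2/q}\|w-\Pi_hw\|_{L^q(T)}\le C\min_{\xi\in\R^2}\|\nabla w-\xi\|_{T^*} .
\end{equation}
For $Z\subset\Omega$ we write $\osc(w,Z)^2=\sum_{T\cap Z\ne\emptyset}\min_\xi\|\nabla w-\xi\|^2_{T^*}$.

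We divide $\Omega$ into $O(|\ln h|)$ \emph{zones}. The zones at $S_j$ are $\Omega^j_{d_j}$ and the sets $\Omega^j_R\setminus\Omega^j_{R/2}$ with $R=2^kd_j\le R_0$, $k\ge1$. We write the outer radius of such a zone as $R=d_j^\tau$ and call $\tau\in[0,1]$ its \emph{level}. The remaining part of $\Omega$ is the zone $Z_0$.

\begin{lemma}\label{L4.1}
Let $w$ and $\gamma_j$ be as in Theorem~\ref{T3.4}, and put $s_j=\gamma_j/\kappa_j$. Then $\osc(w,Z_0)\le Ch^{s_0}$, and every zone $Z$ at $S_j$ of level $\tau$ satisfies
\[
\osc(w,Z)\le Ch^{\tau s_j+(1-\tau)s_0}.
\]
\end{lemma}

\begin{proof}
For $Z=\Omega^j_{d_j}$ we take $\xi=0$ and obtain the bound $Cd_j^{\gamma_j}=Ch^{s_j}$ from \eqref{E4.2} and \eqref{E3.11}. For the other zones at $S_j$, \eqref{E4.2} shows that each patch lies in one of a bounded number of discs of $\mathcal B$ with $\rho\sim R$. We have $s_0=\alpha\gamma_0$ and $\min_\xi\|\nabla w-\xi\|_{T^*}\le Ch_T^{s_0}|\nabla w|_{H^{s_0}(T^*)}$. So \eqref{E3.12} yields
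\[
\osc(w,Z)\le C(hR^{1-\mu_j})^{s_0}R^{\gamma_j-\gamma_0}=CR^{\gamma_j}(hR^{-\kappa_j})^{s_0}=Ch^{\tau s_j+(1-\tau)s_0}.
\]
The same argument with $\rho\sim1$ applies to $Z_0$.
\end{proof}

\begin{theorem}[Error estimates in the domain]\label{T4.2}
Let $w$ solve \eqref{E2.4} or \eqref{E2.5}, and let $w_h$ be its Galerkin approximation. For every $s<\sO$,
\[
\|w-w_h\|_\Omega\le Ch^s\|w-w_h\|_{H^1(\Omega)}\le Ch^{2s}\|(f,g)\|_{\vec\beta}.
\]
\end{theorem}

\begin{proof}
Choose $\gamma_j<\Lambda_j$ with $\gamma_j/\kappa_j>s$. Summing Lemma~\ref{L4.1} over the zones gives $\|w-\Pi_hw\|_{H^1(\Omega)}\le Ch^s\|(f,g)\|_{\vec\beta}$ for both equations. Quasi-optimality proves the second inequality. The first follows by the Aubin--Nitsche argument, because $L^2(\Omega)\hookrightarrow L^2_{\vec\beta}(\Omega)$.
\end{proof}

For the error on the boundary we need a discrete form of Lemma~\ref{L3.3}. The additional tool is the superapproximation property of Nitsche and Schatz \cite{NS}.

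\begin{lemma}\label{L4.3}
Let $1\le j\le m$, $0\le\gamma<\lambda_j/K$ and $w\in Y_h$. Suppose that \eqref{E3.5} holds for $d_j\le R\le R_0$ and all $v\in Y_h$ that vanish outside $\Omega^j_R$. Then \eqref{E3.6} holds for $d_j\le R\le R_0$, with $C$ independent of $h$.
\end{lemma}

\begin{proof}
We keep the notation of the proof of Lemma~\ref{L3.3}, with $R\ge d_j$. Inequality \eqref{E3.9} is unchanged. Let $v_h$ be the Lagrange interpolant of $v=\eta(w-w_Z)$. It equals $v$ on every triangle on which $\eta$ is constant. By \eqref{E4.2}, all other triangles lie in $Z$ when $h$ is small, so $v_h$ vanishes outside $\Omega^j_{R'}$. As $w$ is affine on each triangle, \eqref{E3.8} and \eqref{E4.2} give
\[
\|\nabla(v-v_h)\|_\Omega\le C_\eps\max_{T\subset Z}h_T\Big(\frac{\|w-w_Z\|_Z}{R^2}+\frac{\|\nabla w\|_Z}{R}\Big)\le C_\eps d_j^{1/\alpha-1}E(R')^{1/2}.
\]
Using $v_h$ in \eqref{E3.5}, we recover \eqref{E3.10} with the extra term $C_\eps d_j^{1/\alpha-1}$ in the bracket. The bracket is again at most $\eps$ for small $R_1$ and $h$. The final iteration only involves radii that are at least $R$.
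\end{proof}

\begin{theorem}[Error estimate on the boundary]\label{T4.4}
Let $\varphi$ solve \eqref{E2.5}, and let $\varphi_h$ be its Galerkin approximation. For every $s<\sG$,
\[
\|\varphi-\varphi_h\|_\Gamma\le Ch^s\|(f,g)\|_{\vec\beta}.
\]
\end{theorem}

\begin{proof}
Let $\|(f,g)\|_{\vec\beta}\le1$ and $\|u\|_\Gamma\le1$. Put $y=y_u$, let $y_h$ be its Galerkin approximation, and let $e=y-y_h$. Galerkin orthogonality for both equations gives
\begin{equation}\label{E4.4}
\int_\Gamma u(\varphi-\varphi_h)\dx=a(y,\varphi-\varphi_h)=a(e,\varphi-\Pi_h\varphi).
\end{equation}

\emph{Step 1: exponents.} Fix $\vartheta\in(0,1)$ with $\vartheta\sG>s$ and put
\[
s_j=\vartheta\Lambda_j/\kappa_j,\qquad t_j=\vartheta\Lambda'_j/\kappa_j,\qquad t=\min_{0\le j\le m}t_j .
\]
Then $s_j+t_j\ge\vartheta\sG$. We claim that also $s_0+t\ge\vartheta\sG$. This is clear if $t=t_0$. If $t=t_i<t_0$, then $\kappa_i\le\kappa_0$ forces $\Lambda'_i<\Lambda'_0\le1/2$. Hence $s_i=t_i<t_0\le s_0$, and $s_0+t\ge s_i+t_i$.

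\emph{Step 2: local size of $e$.} We apply Lemma~\ref{L4.1} to $y$, using case (b) of Theorem~\ref{T3.4}. With quasi-optimality we obtain
\[
\|e\|_{H^1(\Omega)}+\|y-\Pi_hy\|_{H^1(\Omega)}\le Ch^t|\ln h| .
\]
Fix $j\ge1$ and let $\gamma=\kappa_j(t_j-t)$, so that $0\le\gamma<\min\{\lambda_j/K,1/2\}$. For $R=d_j^\tau$ we have $h^tR^\gamma=h^{\tau t_j+(1-\tau)t}$. Since $t\le t_0$, Lemma~\ref{L4.1} also gives
\[
\|\nabla(y-\Pi_hy)\|_{\Omega^j_R}\le Ch^t|\ln h|\,R^\gamma,\qquad d_j\le R\le R_0 .
\]
The function $w=y_h-\Pi_hy$ satisfies, for $v\in Y_h$,
\[
\int_\Omega A\nabla w\cdot\nabla v\dx=\int_\Omega A\nabla(y-\Pi_hy)\cdot\nabla v\dx+\int_\Omega(b\cdot\nabla e+a_0e)v\dx .
\]
Suppose that $v$ vanishes outside $\Omega^j_R$. By \eqref{E2.1}, \eqref{E2.3} and $e=(y-\Pi_hy)-w$, the right-hand side is bounded in modulus by
\[
\int_\Omega|b||\nabla w||v|\dx+C\big(\|\nabla(y-\Pi_hy)\|_{\Omega^j_R}+R^{1/2}\|e\|_{H^1(\Omega)}\big)\|\nabla v\|_\Omega .
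\]
So Lemma~\ref{L4.3} applies with $N=Ch^t|\ln h|$. For $R=d_j^\tau\in[d_j,R_0]$ we conclude that
\begin{equation}\label{E4.5}
\|\nabla e\|_{\Omega^j_R}+R^{1/2}\|e\|_{H^1(\Omega)}\le C|\ln h|\,h^{\tau t_j+(1-\tau)t}.
\end{equation}

\emph{Step 3: summation.} We use \eqref{E4.3} with $q=2\hat p/(\hat p-2)$ for the drift term, and with $q=4$ and \eqref{E2.1} for the term containing $a_0$. A zone $Z$ at $S_j$ with outer radius $R=d_j^\tau$ then contributes to \eqref{E4.4} at most
\[
C\big(\|\nabla e\|_Z+R^{1/2}\|e\|_{H^1(\Omega)}\big)\osc(\varphi,Z)\le C|\ln h|\,h^{\tau(s_j+t_j)+(1-\tau)(s_0+t)},
\]
by \eqref{E4.5} and Lemma~\ref{L4.1}. The zone $Z_0$ contributes at most $C|\ln h|h^{s_0+t}$. By Step 1 the sum is bounded by $C|\ln h|^2h^{\vartheta\sG}\le Ch^s$. It remains to take the supremum over $u$.
\end{proof}

\section{Error analysis of the control problem}\label{S5}

Let $\cS u=y_u$ and let $\cS_hu$ be its Galerkin approximation. We regard $\cS$ and $\cS_h$ as operators from $L^2(\Gamma)$ to $L^2(\Omega)$; they are bounded uniformly in $h$. The functions $\cS^*f$ and $\cS_h^*f$ are the traces of the exact and discrete solutions of \eqref{E2.5} with data $(f,0)$. By Theorem~\ref{T4.4},
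\begin{equation}\label{E5.1}
\|\cS-\cS_h\|=\|\cS^*-\cS^*_h\|\le Ch^s\qquad\text{for every }s<\sG .
\end{equation}
Let $U_h$ be the space of functions that are constant on each boundary edge, $Q_h$ the $L^2(\Gamma)$ projection onto $U_h$, and $\uadh=U_h\cap\uad$. For a boundary edge $E$ of a triangle $T$, the scaled trace and Poincar\'e inequalities give
\begin{equation}\label{E5.2}
\|v-Q_hv\|_E\le Ch_T^{1/2}\|\nabla v\|_T .
\end{equation}

Problem (P$_h$) arises from (P) on replacing $y_u$ by its Galerkin approximation and $\uad$ by $\uadh$. By strong convexity, (P) and (P$_h$) have unique solutions $\bar u$ and $\bar u_h$. Let $\bar\varphi$ solve \eqref{E2.5} with data $(\cS\bar u-y_d,g_\varphi)$, and let $\varphi_h(u)$ be the Galerkin solution of \eqref{E2.5} with data $(\cS_hu-y_d,g_\varphi)$. As in \cite[Section 5]{AMR}, the solutions are characterized by
\begin{equation}\label{E5.3}
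\begin{gathered}
\bar u=\proj_{[u_a,u_b]}(-\bar\varphi/\nu),\\
\int_\Gamma(\varphi_h(\bar u_h)+\nu\bar u_h)(u_h-\bar u_h)\dx\ge0\quad\forall u_h\in\uadh .
\end{gathered}
\end{equation}
Put $M_d=1+\|y_d\|_\Omega+\|(0,g_\varphi)\|_{\vec\beta}$. Comparison of $J(\bar u)$ with the value at a constant control shows that $\|\bar u\|_\Gamma\le CM_d$.

\begin{lemma}\label{L5.1}
Let $\varphi$ solve \eqref{E2.5}. If $0<s^*\le1$ and $s^*<\sG$, then $\|\varphi-Q_h\varphi\|_\Gamma\le Ch^{s^*}\|(f,g)\|_{\vec\beta}$.
\end{lemma}

\begin{proof}
Let $\|(f,g)\|_{\vec\beta}\le1$. Choose $\gamma_j\in(0,\Lambda_j)$ such that $\kappa_js^*<\gamma_j+1/2$ for $0\le j\le m$. Put $s_0=\alpha\gamma_0$ and $t=\min\{1,s_0+1/2\}$. Then $t\ge s_0$, and $t\ge s^*$ by the condition for $j=0$.

By \eqref{E5.2}, \eqref{E4.2} and \eqref{E3.11}, the edges that meet $\bar\Omega^j_{d_j}$ contribute at most $Cd_j^{\gamma_j+1/2}\le Ch^{s^*}$. Every other edge lies in a disc $B\in\mathcal B$ with $\rho\ge cd_j$, where $S_j$ is the nearest vertex. We scale $\Omega\cap B$ to $D_1$. By Theorem~\ref{T3.4}, the scaled function minus its mean value is bounded by $C\rho^{\gamma_j-(1/\alpha-1)s_0}$ in $H^{1+s_0}(D_1)$, hence also in $H^t(I_1)$. The scaled edges have length at most $Ch\rho^{-\mu_j}$. Thus the edges in $B$ contribute at most
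\[
C\rho^{1/2}(h\rho^{-\mu_j})^t\rho^{\gamma_j-(1/\alpha-1)s_0}\le C\rho^{\gamma_j+1/2}(h\rho^{-\kappa_j})^t\le Ch^{s^*}\rho^{\gamma_j+1/2-\kappa_js^*},
\]
where we used $h\rho^{-\kappa_j}\le C$. The last exponent of $\rho$ is positive, so the sum over $\mathcal B$ converges.
\end{proof}

\begin{theorem}\label{T5.2}
Suppose that Assumptions~\ref{A2.1} and~\ref{A2.2} hold, and let $0<s^*\le1$ with $s^*<\sG$. There is $C$, independent of $h$, $y_d$ and $g_\varphi$, such that for all sufficiently small $h$
\[
\|\bar u-\bar u_h\|_{L^2(\Gamma)}\le Ch^{s^*}M_d .
\]
\end{theorem}

\begin{proof}
The function $\tilde u_h=\proj_{[u_a,u_b]}(-Q_h\bar\varphi/\nu)$ belongs to $\uadh$. By Lemma~\ref{L5.1}, $\|\bar u-\tilde u_h\|_\Gamma\le Ch^{s^*}M_d$. Put $v_h=\bar u_h-\tilde u_h$. The definition of $\tilde u_h$ implies $\int_\Gamma(\bar\varphi+\nu\tilde u_h)v_h\dx\ge0$. Adding \eqref{E5.3} with $u_h=\tilde u_h$, we get
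\[
\nu\|v_h\|_\Gamma^2\le\int_\Gamma(\bar\varphi-\varphi_h(\bar u_h))v_h\dx=\int_\Gamma(\bar\varphi-\varphi_h(\tilde u_h))v_h\dx-\|\cS_hv_h\|_\Omega^2 .
\]
Let $\tilde\varphi_h$ be the Galerkin approximation of $\bar\varphi$. On $\Gamma$,
\[
\bar\varphi-\varphi_h(\tilde u_h)=(\bar\varphi-\tilde\varphi_h)+\cS_h^*(\cS-\cS_h)\bar u+\cS_h^*\cS_h(\bar u-\tilde u_h).
\]
By Theorem~\ref{T4.4} and \eqref{E5.1}, each of the three terms is bounded by $Ch^{s^*}M_d$ in $L^2(\Gamma)$. The same bound follows for $v_h$.
\end{proof}

\begin{corollary}\label{C5.3}
Suppose in addition that $K=1$. If $\alpha>2/3$ and $\mu_j<\Lambda_j+\frac32-\frac1\alpha$ for $1\le j\le m$, then $\|\bar u-\bar u_h\|_{L^2(\Gamma)}\le ChM_d$. If $A$ is continuous on $\bar\Omega$ with entries in $H^1(\Omega)$, in particular if it is Lipschitz, this estimate holds on quasi-uniform meshes.
\end{corollary}

\begin{proof}
All $\Lambda_j$ exceed $1/2$, so the stated conditions mean that $\sG>1$. For the same reason they hold with $\mu_j=1$ when $\alpha$ is close to $1$.
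\end{proof}

\section{An example showing sharpness}\label{S6}

In this section the polygon $\Omega$ and the parameters $\alpha\in(0,1)$, $K\ge1$, $\vec\mu\in(0,1]^m$ and $\nu>0$ are arbitrary. We take
\[
b=0,\qquad a_0\ge1\text{ constant},\qquad g_\varphi=0,\qquad\uad=L^2(\Gamma),
\]
and compute $\sO$ and $\sG$ from \eqref{E4.1} with $\lambda_j=\pi/\omega_j$ and $\vec\beta=\vec0$. We call $A$ \emph{admissible} if it satisfies Assumption~\ref{A2.1} with $\hat A=I$ at every vertex.

\begin{theorem}\label{T6.1}
In the following statements $A$, $f$ and $y_d$ do not depend on the meshes. The inequalities hold on every shape-regular family with grading $\vec\mu$, for all sufficiently small $h$, with $c>0$ independent of $h$.

\noindent\textup{(a)} There are an admissible $A$ and $f\in C(\bar\Omega)$ such that the solution $\varphi$ of \eqref{E2.5} with data $(f,0)$ and its Galerkin approximation satisfy
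\[
\|\varphi-\varphi_h\|_{H^1(\Omega)}\ge ch^{\sO}|\ln h|^{-2},\qquad\|\varphi-\varphi_h\|_{L^2(\Omega)}\ge ch^{2\sO}|\ln h|^{-4}.
\]

\noindent\textup{(b)} There are an admissible $A$ and $f\in C(\bar\Omega)$ such that
\[
\|\varphi-\varphi_h\|_{L^2(\Gamma)}\ge ch^s\qquad\text{for every }s>\sG .
\]

\noindent\textup{(c)} Let $A$ be the matrix of \textup{(b)}. If $K=1$ or $\sG\ge1$, there is $y_d\in L^2(\Omega)$ such that
\[
\|\bar u-\bar u_h\|_{L^2(\Gamma)}\ge c\,(h+h^s)\qquad\text{for every }s>\sG .
\]
In the remaining case, if $a_0$ is large enough, this lower bound holds for the supremum of $\|\bar u-\bar u_h\|_{L^2(\Gamma)}$ over all targets in the unit ball of $L^2(\Omega)$.
\end{theorem}

The error $\bar u-\bar u_h$ depends linearly on $y_d$. By the uniform boundedness principle, in the remaining case of (c) there is, for every mesh family and every $s>\sG$, a fixed target for which the error is not $O(h^s)$.

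We first describe the coefficient. As observed after \eqref{E4.1}, each of the two minima is attained at an index $j$ with $\lambda_j\le1$. We fix such an index, for $\sO$ in part (a) and for $\sG$ in parts (b) and (c). If $j=0$, let $S_0$ be an interior point of a side and $\omega_0=\pi$. We drop the index and write $\lambda$, $\mu$, $\kappa$, $d=h^{1/\kappa}$ and $\Lambda=\lambda/K\le1$.

Choose $R\le e^{-2}$ such that $\Omega\cap B(S_j,2R)$ is a sector $\{r<2R,\ 0<\theta<\pi/\lambda\}$ in polar coordinates. Let $\chi(r)$ be smooth with $0\le\chi\le1$, $\chi=1$ for $r\le R/2$ and $\chi=0$ for $r\ge R$. We define
\begin{equation}\label{E6.1}
A=\frac1{k(r)}\,e_r\otimes e_r+k(r)\,e_\theta\otimes e_\theta,\qquad
k(r)=K^{-\chi(r)}\Big(1+\chi(r)\frac{\cos(r^{1-1/\alpha})}{\ln^2r}\Big),
\end{equation}
with $A=I$ for $r\ge R$. For constant $k$ this is the classical example of Meyers \cite{Me}. The oscillation that we add has wavelength comparable to $r^{1/\alpha}$, which the mesh does not resolve for $r\ll d$.

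\begin{lemma}\label{L6.2}
The matrix \eqref{E6.1} is admissible.
\end{lemma}

\begin{proof}
Let $\hat A$ be given by \eqref{E6.1} with $K=1$. It is continuous on $\bar\Omega$, equals $I$ at the vertices, and $K^{-1}\hat A\le A\le K\hat A$. Write $A=A_1+A_2$, where $A_1$ is obtained by omitting the cosine term. For $r\sim2^{-i}$,
\[
|A_1|+r|\nabla A_1|\le C,\qquad|A_2|+r^{1/\alpha}|\nabla A_2|\le Ci^{-2}.
\]
We use a smooth dyadic partition of unity and $\|v\|_{H^\alpha}\le C\|v\|_{L^2}^{1-\alpha}\|v\|_{H^1}^\alpha$. The $i$-th pieces of $A_1$ and $A_2$ have $H^\alpha(\Omega)$ norms at most $C2^{-i(1-\alpha)}$ and $Ci^{-2}$. Both sequences are summable.
\end{proof}

The equation can be solved explicitly. Put
\[
\varrho(r)=\exp\Big(-\lambda\int_r^R\frac{k(t)}t\,\mathrm dt\Big),\qquad\zeta=\varrho(r)e^{i\lambda\theta}.
\]
Then $\operatorname{Im}\zeta\ge0$, and $\zeta$ is real on the sides of the sector. Since $1/(t\ln^2t)$ is integrable at $0$, we have for $r\le R$
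\begin{equation}\label{E6.2}
|\zeta|\sim r^\Lambda,\qquad|\nabla\zeta|\le Cr^{\Lambda-1},\qquad|\nabla^2\zeta|\le Cr^{\Lambda-1-1/\alpha}.
\end{equation}
Moreover
\[
\nabla\cdot(A\nabla w)=\frac k{r^2}\Big(\Big(\frac rk\partial_r\Big)^2+\partial_\theta^2\Big)w,\qquad\frac rk\partial_r=\lambda\varrho\,\partial_\varrho .
\]
Hence $\nabla\cdot(A\nabla\operatorname{Re}F(\zeta))=0$ for every holomorphic $F$. We set
\[
\varphi=\chi\operatorname{Re}\zeta,\qquad f=-\nabla\cdot(A\nabla\varphi)+a_0\varphi\in C(\bar\Omega).
\]
The function $\varphi$ belongs to $H^1(\Omega)$ and has zero conormal derivative. As functions vanishing near $S_j$ are dense in $H^1(\Omega)$, it solves \eqref{E2.5} with data $(f,0)$. Let $e=\varphi-\varphi_h$. The form $a$ is now symmetric and coercive, and we write $\|e\|_a^2=a(e,e)$.

\begin{lemma}\label{L6.3}
We have $\|e\|_a\ge c\,d^\Lambda|\ln h|^{-2}$.
\end{lemma}

\begin{proof}
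Consider the triangles $T$ that meet $\{c_0d<r<2c_0d,\ 0<\theta<\pi/4\}$. Their diameters are comparable to $h(c_0d)^{1-\mu}=c_0^{-\kappa}(c_0d)^{1/\alpha}$. On them the derivative of $r^{1-1/\alpha}$ has modulus comparable to $(c_0d)^{-1/\alpha}$. Fix $c_0$ so small that this phase runs through a full period on the disc concentric with the incircle of $T$ and of half its radius. Then each of the sets
\[
T_\pm=\{x\in T:\ \pm\cos(r^{1-1/\alpha})\ge1/2\}
\]
contains a disc of radius $cd^{1/\alpha}$, and so $|T_\pm|\ge c|T|$.

On $T$ we have $\nabla\varphi=k(r)V_1-V_2$, where
\[
V_1=\frac{\lambda\varrho}r\cos(\lambda\theta)\,e_r,\qquad V_2=\frac{\lambda\varrho}r\sin(\lambda\theta)\,e_\theta .
\]
These fields satisfy $|V_1|\ge cd^{\Lambda-1}$ and $|\nabla V_1|+|\nabla V_2|\le Cd^{\Lambda-2}$. For $x\in T_+$ and $x'\in T_-$ it follows that
\[
|\nabla\varphi(x)-\nabla\varphi(x')|\ge d^{\Lambda-1}\big(c|\ln h|^{-2}-Cd^{1/\alpha-1}\big)\ge cd^{\Lambda-1}|\ln h|^{-2}.
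\]
Since $\nabla\varphi_h$ is constant on $T$, we obtain $\|\nabla e\|_T^2\ge c|T|d^{2\Lambda-2}|\ln h|^{-4}$. The total area of these triangles is at least $cd^2$.
\end{proof}

This error lies in the domain, and we must show that it is visible on $\Gamma$. To this end we construct a test function that nearly coincides with $\varphi$ where the error is produced and is driven almost entirely by boundary data.

\begin{lemma}\label{L6.4}
Suppose that the index $j$ realizes $\sG$, and let $s>\sG$. Then $\|e\|_\Gamma\ge ch^s$. If $\sG<1$, then also $\|Q_he\|_\Gamma\ge ch^s$.
\end{lemma}

\begin{proof}
From $\frac32\Lambda/\kappa\le\sG\le\frac32\alpha$ we see that $\Lambda<\kappa$. Let $\eps>0$ be small and put
\[
\ell=d\,h^{-\eps}\quad\text{if }\Lambda>1/2,\qquad\qquad\ell=h^\eps\quad\text{if }\Lambda\le1/2 .
\]
In both cases $\ell\to0$ and $d/\ell\le h^\eps$.

\emph{Step 1: the test function.} Fix an integer $N\ge3/\Lambda$ and define
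\[
\Psi(\xi)=\Big(1-\frac{\xi^N}{(\xi+i)^N}\Big)^N,\qquad F(\zeta)=\zeta\,\Psi(\ell^{-\Lambda}\zeta),\qquad\psi=\chi\operatorname{Re}F(\zeta).
\]
The only pole of $\Psi$ is $-i$. We have $\Psi-1=O(|\xi|^N)$ at $0$ and $\Psi=O(|\xi|^{-N})$ at infinity. In the closed upper half-plane, $\xi\Psi'$ and $\xi^2\Psi''$ are bounded by $C\min\{|\xi|,|\xi|^{-1}\}^N$. Integration by parts gives
\begin{equation}\label{E6.3}
a(\psi,e)=\int_\Omega\tilde fe\dx+\int_\Gamma ge\dx,
\end{equation}
where $\tilde f=a_0\psi-\nabla\cdot(A\nabla\psi)$ and $g=A\nabla\psi\cdot n$. The term $\nabla\cdot(A\nabla\psi)$ is supported in $R/2\le r\le R$ and is $O(\ell^3)$. Further, $|\psi|\le Cr^\Lambda\min\{1,\ell/r\}^3$. On the sides of the sector $\zeta$ is real, so
\[
|g|=\chi\frac{\lambda k}r\,|\zeta|\,|\operatorname{Im}F'(\zeta)|\le Cr^{\Lambda-1}\min\{r/\ell,\ell/r\}^3 .
\]
Therefore
\begin{equation}\label{E6.4}
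\|\tilde f\|_\Omega\le C\ell^{\Lambda+1},\qquad\|g\|_\Gamma\le C\ell^{\Lambda-1/2},\qquad\|(r+\ell)^{(1-\mu)/2}g\|_\Gamma\le C\ell^{\Lambda-\mu/2}.
\end{equation}

\emph{Step 2: $a(\psi,e)=(1+o(1))\|e\|_a^2$.} Let $z=\varphi-\psi$ and fix $0<\vartheta<\min\{1,\kappa-\Lambda\}$. By \eqref{E6.2} and the properties of $\Psi$,
\[
|\nabla z|+r^{1/\alpha}|\nabla^2z|\le Cr^{\Lambda-1}\min\{1,r/\ell\}^3\le Cr^{\Lambda-1}(r/\ell)^\vartheta .
\]
We apply \eqref{E4.3}, with $\xi=0$ on the triangles that meet $\{r<d\}$ and with Poincar\'e's inequality on the others. Since $h=d^\kappa$,
\[
\|z-\Pi_hz\|_a^2\le C\ell^{-2\vartheta}\Big(d^{2\Lambda+2\vartheta}+h^2\int_{d/2}^Rr^{2(\Lambda+\vartheta-\kappa)-1}\,\mathrm dr\Big)\le C(d/\ell)^{2\vartheta}d^{2\Lambda}.
\]
By Lemma~\ref{L6.3} this is $o(\|e\|_a^2)$. The claim follows from Galerkin orthogonality, which gives $a(\psi,e)=\|e\|_a^2-a(z-\Pi_hz,e)$.

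\emph{Step 3: the volume term in \eqref{E6.3} is $o(\|e\|_a^2)$.} If $\Lambda>1/2$, it is bounded by $C\ell^{\Lambda+1}\|e\|_a\le Cd\,h^{-2\eps}d^\Lambda\|e\|_a$. If $\Lambda\le1/2$, then $2\Lambda/\kappa=\sG\le2\sO$, so that $\sO=\Lambda/\kappa$ and $h^{\sO}=d^\Lambda$. The first inequality of Theorem~\ref{T4.2} then bounds the term by
\[
C\ell^{\Lambda+1}h^{\sO-\eps}\|e\|_a=Ch^{\eps\Lambda}d^\Lambda\|e\|_a .
\]
In both cases Lemma~\ref{L6.3} gives the claim.

We have shown that $\int_\Gamma ge\dx=(1+o(1))\|e\|_a^2$. With \eqref{E6.4} and Lemma~\ref{L6.3},
\begin{equation}\label{E6.5}
\|e\|_\Gamma\ge c\,\ell^{1/2-\Lambda}d^{2\Lambda}|\ln h|^{-4}\ge c\,h^{\sG+\eps}.
\end{equation}

\emph{Step 4: the projection.} Let $\sG<1$. On the support of $g$ we have $h_T\le Ch(r+\ell)^{1-\mu}$. By \eqref{E5.2} and \eqref{E6.4},
\[
\Big|\int_\Gamma g(e-Q_he)\dx\Big|\le Ch^{1/2}\ell^{\Lambda-\mu/2}\|e\|_a .
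\]
If $\Lambda>1/2$, then $h^{1/2}\ell^{\Lambda-\mu/2}\le d^{(1/\alpha-1)/2}h^{-\eps}d^\Lambda$. If $\Lambda\le1/2$, then $h^{1/2}\ell^{\Lambda-\mu/2}\le h^{(1-\eps)/2}=h^{(1-\sG-\eps)/2}d^\Lambda$. For small $\eps$ the integral is thus $o(\|e\|_a^2)$, and \eqref{E6.5} holds for $Q_he$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T6.1}]
Part (a) follows from Lemma~\ref{L6.3}, since $d^\Lambda=h^{\sO}$ and $\|e\|_a^2=\int_\Omega fe\dx$. Part (b) is Lemma~\ref{L6.4}.

For (c), let $\tilde f\in L^2(\Omega)$ be arbitrary and put
\[
\bar u=-\cS^*\tilde f/\nu,\qquad y_d=\cS\bar u-\tilde f .
\]
By \eqref{E5.3}, $\bar u$ is the optimal control for this target, and $\|y_d\|_\Omega\le C\|\tilde f\|_\Omega$. For $\tilde f=f$ we have $\bar u=-\varrho(r)/\nu$ on the segment $\theta=0$, $R/4<r<R/2$. There $\varrho'\ge c$ and the edges have length comparable to $h$. Hence
\[
\|\bar u-\bar u_h\|_\Gamma\ge\|\bar u-Q_h\bar u\|_\Gamma\ge ch .
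\]
This settles the case $\sG\ge1$, and we assume from now on that $\sG<1$.

The discrete optimality condition reads $\nu\bar u_h=-Q_h\cS_h^*(\cS_h\bar u_h-y_d)$. Subtracting $\nu Q_h\bar u=-Q_h\cS^*\tilde f$, we obtain
\[
\nu Q_h(\bar u_h-\bar u)+Q_h\cS_h^*\cS_h(\bar u_h-\bar u)=Q_h(\cS^*-\cS_h^*)\tilde f+Q_h\cS_h^*(\cS-\cS_h)\bar u ,
\]
and therefore
\begin{equation}\label{E6.6}
\|Q_h(\cS^*-\cS^*_h)\tilde f\|_\Gamma\le C\|\bar u-\bar u_h\|_\Gamma+\|\cS_h\|\,\|(\cS-\cS_h)\bar u\|_\Omega .
\end{equation}

Let $K=1$ and $\tilde f=f$. The left-hand side is $\|Q_he\|_\Gamma$. All $\Lambda_i$ exceed $1/2$, so $\sG<2\sO$. Since $\bar u\in H^{1/2}(\Gamma)$, Theorem~\ref{T4.2} shows that the last term is $O(h^{s_1})$ for some $s_1>\sG$. Lemma~\ref{L6.4} gives the assertion for $\sG<s<s_1$, and hence for all $s>\sG$.

For general $K$, we test the exact and discrete state equations with their solutions. This gives $\|\cS\|+\|\cS_h\|\le Ca_0^{-1/2}$ with $C$ independent of $a_0\ge1$ and of the mesh. Fix $a_0$ such that $\|\cS\|\,\|\cS_h\|\le\nu/2$, and put
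\[
\eps_h=\|Q_h(\cS^*-\cS_h^*)\|=\|(\cS-\cS_h)Q_h\| .
\]
We split $\bar u=Q_h\bar u+(\bar u-Q_h\bar u)$ and use $\|\bar u\|_\Gamma\le\|\cS\|\,\|\tilde f\|_\Omega/\nu$. The last term of \eqref{E6.6} is then at most $\frac12\eps_h\|\tilde f\|_\Omega+C\|\bar u-\bar u_h\|_\Gamma$. Taking the supremum over $\|\tilde f\|_\Omega\le1$, we arrive at
\[
\eps_h\le C\sup_{\|y_d\|_\Omega\le1}\|\bar u-\bar u_h\|_\Gamma .
\]
Finally, $\eps_h\ge\|Q_he\|_\Gamma/\|f\|_\Omega\ge ch^s$ by Lemma~\ref{L6.4}.
\end{proof}

\begin{remark}
For $K=1$ the optimal control $\bar u=-\varphi/\nu$ of the example belongs to $H^1(\Gamma)$, by \eqref{E6.2} and $\lambda>1/2$. Its best approximation in $U_h$ has order one on every mesh. The loss of order is thus caused by the discretization of the differential equation.
\end{remark}

\begin{remark}
For $1\le p<2$, bounded functions in $W^{1,p}(\Omega)$ belong to $H^\alpha(\Omega)$ for all $\alpha<p/2$. Conversely, the matrix \eqref{E6.1} with $\alpha=p/2$ belongs to $W^{1,p}(\Omega)$, because $|\nabla A|\le Cr^{-2/p}\ln^{-2}r$ for $r\le R$. Since $\sG$ is continuous in $\alpha$, formula \eqref{E1.3} with $\alpha=p/2$ is also sharp for $W^{1,p}$ coefficients. For continuous coefficients the threshold $\alpha=2/3$ becomes $p=4/3$.
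\end{remark}

Table~\ref{Tab} evaluates Theorems~\ref{T5.2} and~\ref{T6.1} for the $L$-shaped domain used in \cite[Section 6]{AMR}. The two theorems do not decide whether \eqref{E1.2} holds at the limiting order $s^*=\sG\le1$.

\begin{table}[ht]
\[
\begin{array}{c|cccc}
 &\mu=1&\mu=5/6&\mu=2/3&\mu=1/2\\ \hline
\alpha=1/2&7/12&7/11&7/10&3/4\\
\alpha=2/3&7/9&7/8&1&1\\
\alpha=3/4&7/8&1&1&1\\
\alpha=6/7&1&1&1&1
\end{array}
\]
\caption{Supremum of the orders for the control that hold for all continuous admissible coefficients and unweighted data. $L$-shaped domain, $\lambda=2/3$, grading parameter $\mu$ at the reentrant corner.}\label{Tab}
\end{table}

\begin{thebibliography}{99}\small

\bibitem{AMR} T.~Apel, M.~Mateos and A.~R\"osch, \emph{Non-coercive Neumann boundary control problems}, arXiv preprint, March 2024. Numbering refers to this version.

\bibitem{APR12} T.~Apel, J.~Pfefferer and A.~R\"osch, \emph{Finite element error estimates for Neumann boundary control problems on graded meshes}, Comput. Optim. Appl. 52 (2012), 3--28.

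\bibitem{APR15} T.~Apel, J.~Pfefferer and A.~R\"osch, \emph{Finite element error estimates on the boundary with application to optimal control}, Math. Comp. 84 (2015), 33--70.

\bibitem{ASW} T.~Apel, A.-M.~S\"andig and J.~R.~Whiteman, \emph{Graded mesh refinement and error estimates for finite element solutions of elliptic boundary value problems in non-smooth domains}, Math. Methods Appl. Sci. 19 (1996), 63--85.

\bibitem{AIM} K.~Astala, T.~Iwaniec and G.~Martin, \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.

\bibitem{AIS} K.~Astala, T.~Iwaniec and E.~Saksman, \emph{Beltrami operators in the plane}, Duke Math. J. 107 (2001), 27--56.

\bibitem{BO} I.~Babu\v{s}ka and J.~E.~Osborn, \emph{Can a finite element method perform arbitrarily badly?}, Math. Comp. 69 (2000), 443--462.

\bibitem{BDN} A.~Bonito, R.~A.~DeVore and R.~H.~Nochetto, \emph{Adaptive finite element methods for elliptic problems with discontinuous coefficients}, SIAM J. Numer. Anal. 51 (2013), 3106--3134.

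\bibitem{CMT} E.~Casas, M.~Mateos and F.~Tr\"oltzsch, \emph{Error estimates for the numerical approximation of boundary semilinear elliptic control problems}, Comput. Optim. Appl. 31 (2005), 193--219.

\bibitem{CFR} A.~Clop, D.~Faraco and A.~Ruiz, \emph{Stability of Calder\'on's inverse conductivity problem in the plane for discontinuous conductivities}, Inverse Probl. Imaging 4 (2010), 49--91. Numbering refers to arXiv:0807.4148.

\bibitem{MR} M.~Mateos and A.~R\"osch, \emph{On saturation effects in the Neumann boundary control of elliptic optimal control problems}, Comput. Optim. Appl. 49 (2011), 359--378.

\bibitem{Me} N.~G.~Meyers, \emph{An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations}, Ann. Scuola Norm. Sup. Pisa (3) 17 (1963), 189--206.

\bibitem{NS} J.~A.~Nitsche and A.~H.~Schatz, \emph{Interior estimates for Ritz--Galerkin methods}, Math. Comp. 28 (1974), 937--958.

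\bibitem{Pf} J.~Pfefferer, \emph{Numerical analysis for elliptic Neumann boundary control problems on polygonal domains}, PhD thesis, Universit\"at der Bundeswehr M\"unchen, 2014.

\bibitem{PS} L.~C.~Piccinini and S.~Spagnolo, \emph{On the H\"older continuity of solutions of second order elliptic equations in two variables}, Ann. Scuola Norm. Sup. Pisa (3) 26 (1972), 391--402.

\bibitem{Pr} M.~Prats, \emph{Beltrami equations in the plane and Sobolev regularity}, arXiv:1606.07751.

\bibitem{SW} A.~H.~Schatz and J.~Wang, \emph{Some new error estimates for Ritz--Galerkin methods with minimal regularity assumptions}, Math. Comp. 65 (1996), 19--27.

\bibitem{SZ} L.~R.~Scott and S.~Zhang, \emph{Finite element interpolation of nonsmooth functions satisfying boundary conditions}, Math. Comp. 54 (1990), 483--493.

\bibitem{TSGU} A.~L.~Teckentrup, R.~Scheichl, M.~B.~Giles and E.~Ullmann, \emph{Further analysis of multilevel Monte Carlo methods for elliptic PDEs with random coefficients}, Numer. Math. 125 (2013), 569--600.

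\bibitem{Tr} F.~Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations}, American Mathematical Society, 2010.

\bibitem{Wi} M.~Winkler, \emph{Finite element error analysis for Neumann boundary control problems on polygonal and polyhedral domains}, PhD thesis, Universit\"at der Bundeswehr M\"unchen, 2015.

\end{thebibliography}

\end{document}
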